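# Boundary Effects and Irrelevant Covariates in Cross-Validated Kernel Estimation of Conditional Distributions

Claude

*Autonomous unpublished manuscript*

We study the smoothing parameters that untrimmed least squares cross-validation selects for a kernel conditional density estimator with mixed data. We assume a smooth kernel, a twice differentiable conditional density, a covariate density that is positive on a box, and irrelevant covariates that are independent of the relevant variables. Under rank and nondegeneracy conditions on the categorical variables, we derive the joint limit law of all smoothing parameters around the risk minimizer, in every dimension. The rate depends on the slope of the conditional density at the boundary. With q continuous variables, all relevant, one common bandwidth and a nonzero boundary slope, the bandwidth has order $n^{-1/(q+3)}$ and relative error of exact order $n^{-q/(2q+6)}$. This corrects and sharpens a theorem of Racine, Li and Zhu (2004). With separate parameters, each of several mutually independent irrelevant covariates is removed exactly with limiting probability one half.

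*Key Words:* Conditional density; Cross-validation; Boundary bias; Irrelevant covariates.
*JEL Classification Numbers:* C14, C51.

## 1. INTRODUCTION

This paper asks how close cross-validated smoothing parameters come to the optimal ones when a conditional density is estimated from continuous and categorical data. Racine, Li and Zhu (2004), henceforth RLZ, use one bandwidth $h$ for $q$ continuous variables and one parameter $\lambda$ for the categorical variables. Their Theorem 1 states that, for benchmarks $h_o\asymp n^{-1/(q+4)}$ and $\lambda_o$,

$$\hat h/h_o-1=O_p\big(n^{-\min\{2,q/2\}/(q+4)}\big),\qquad \hat\lambda-\lambda_o=O_p\big(n^{-\min\{1/2,\,4/(q+4)\}}\big).\tag{1}$$

They exclude irrelevant covariates. Hall, Racine and Li (2004) allow them and show that a trimmed criterion smooths them out asymptotically, but give no rate of the type (1).

We obtain rates and limit laws for separate smoothing parameters, with irrelevant covariates present (Theorem 1). The boundary turns out to matter. RLZ take the covariate density to be bounded below on its support and do not trim. Whenever the conditional density has a nonzero slope across the boundary, the boundary bias then dominates and $\hat h/h_o\to0$ in probability, so (1) fails. Theorem 2 gives the correct statement. Around the risk minimizer, $\hat h$ is asymptotically normal at relative rate $n^{-q/(2q+6)}$, and the error of $\hat\lambda$ is $o_p(n^{-1/2})$. Both are smaller than the orders in (1) for every $q$. We need two derivatives of the conditional density rather than four. On the other hand, we require a smooth kernel and a rectangular support, and we center at the minimizer of the exact risk, which is explicit only to first order.

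Limit laws for a single cross-validated bandwidth go back to Hall and Marron (1987) and Härdle, Hall and Marron (1988). Barreiro-Ures, Cao and Francisco-Fernández (2021) treat a version of the Nadaraya–Watson criterion with the random denominator removed. That boundary bias can dominate the integrated error is classical (Gasser and Müller (1979)). The closest precedent for our faster rates is van Es (1992), who found the same effect for univariate densities with jumps or kinks. Li and Zhou (2005) study uniqueness of the limiting parameters. For purely discrete regressors, Ouyang, Li and Racine (2009) show that irrelevant ones are removed with positive limiting probability. Moriyama (2026) gives error bounds for deterministic diverging bandwidths. Our projection onto a cone follows Chernoff (1954) and Andrews (1999), and our martingale argument follows Hall (1984).

Section 2 states the results and Section 3 works out two examples. Appendix A proves the theorems from four lemmas, which are established in Appendix B.

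## 2. ESTIMATION OF CONDITIONAL DISTRIBUTIONS

Let $Z=(X,Y)$ have $q\ge1$ continuous coordinates. The first $p$ belong to $X$ and range over $[0,1]$. The others belong to $Y$ and range over $\mathbb R$. In addition, $Z$ has $k\geq0$ categorical coordinates, the $j$th taking $c_j\ge2$ values. A *cell* is a value of the categorical coordinates, and integrals include sums over cells. We write $m$ for the density of $X$, $g(z)=g(y|x)$ for the conditional density, and $\|\cdot\|$ for $L^2$ norms.

We also observe $d\ge0$ irrelevant covariates $U=(U_1,\dots,U_d)$, each ranging over $[0,1]$ or over a finite set with at least two elements. Put $T=(X,U)$. The researcher does not know which coordinates of $T$ are irrelevant.

A continuous coordinate receives the kernel $\underline h^{-1}w((v-v')/h)$, where $\underline h=\min(h,1)$. A coordinate with $c$ categories receives the Aitchison and Aitken (1976) kernel, equal to $1-\lambda$ if $v=v'$ and to $\lambda/(c-1)$ otherwise. Let $K(t,t')$ and $L(y,y')$ be the products of these kernels, and let $\theta$ collect all their parameters. With $0/0=0$, define

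$$\hat g(y|t)=\frac{\sum_iK(t,T_i)L(y,Y_i)}{\sum_iK(t,T_i)},\qquad CV(\theta)=\frac1n\sum_{l}\Big[\|\hat g_{-l}(\cdot|T_l)\|^2-2\hat g_{-l}(Y_l|T_l)\Big],$$

where $\hat g_{-l}$ omits observation $l$. This is the criterion of RLZ. Up to a constant, its mean is the risk

$$R_n(\theta)=E\|\hat g_{-1}(\cdot|T_1)-g(\cdot|X_1)\|^2 .$$

Let $V$ be the product of all the $\underline h$, and fix $0<\delta<3/(q+3)$. The search set $\Theta_n$ allows covariate bandwidths in $(0,\infty]$, response bandwidths in $(0,1]$ and $\lambda\in[0,1-1/c]$, subject to $nV\ge n^\delta$. Let $\hat\theta$ minimize $CV$ over $\Theta_n$; a minimizer exists with probability tending to one. Let $\theta_n\in\Theta_n$ minimize $R_n$ to within $n^{-2}$.

The interior bias involves the functions

$$\beta_s=\frac12\Big(\int v^2w\Big)\Big(\partial_s^2g+2\,\partial_sg\,\frac{\partial_sm}{m}\Big),\qquad \alpha_j(z)=\frac1{c_j-1}\sum_{z'}[g(z')-g(z)]\frac{m(x')}{m(x)},$$

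where $z'$ differs from $z$ only in the $j$th categorical coordinate. We make three assumptions.

**(A1)** (i) The observations $O_i=(T_i,Y_i)$ are i.i.d. The vector $U$ is independent of $Z$, and its density is bounded above and away from zero on the product of its ranges. (ii) The density $m$ is positive and $C^1$ on the closed box, in every cell. (iii) The function $g$ is $C^2$ in its continuous arguments, up to the boundary. It and its derivatives of order at most two are dominated by a bounded, square integrable function of $y$. (iv) There is no coordinate of $z$ in which $g$ is constant.

**(A2)** $w(v)=w_0(v^2)$ is a probability density, where $w_0\in C^\infty[0,\infty)$ and $w_0'(0)<0$. The function $w_0$ and all its derivatives decay faster than any power.

**(A3)** The functions $\alpha_1,\dots,\alpha_k$ are linearly independent.

The independence in (A1)(i) is that of Hall, Racine and Li (2004). The Gaussian kernel satisfies (A2). No identification condition like RLZ's third assumption is imposed, because Lemma 1 derives it from (A1)(iv).

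For $s\le p$, integrate over the two faces $x_s\in\{0,1\}$ to define

$$\zeta_s=\int_{\rm faces}\|\partial_sg(\cdot|x)\|^2m(x),\qquad \omega_s=\int_{\rm faces}\operatorname{Var}[\partial_sg(Y|x)\mid X=x]\,m(x).$$

Let $\mathcal B=\{s:\zeta_s>0\}$. Put $\gamma_s=3$ for $s\in\mathcal B$ and $\gamma_s=4$ for the other $s\le q$, and set

$$\sigma=\sum_{s=1}^q\gamma_s^{-1},\qquad \rho=n^{-1/(1+\sigma)},\qquad \epsilon=(n\rho)^{-1/2}=n^{-\sigma/(2+2\sigma)}.$$

We use local coordinates $\vartheta=(\log a,\ell,\tau)$. For the coordinates of $Z$, write $h_s=a_s\rho^{1/\gamma_s}$ and $\lambda_j=\ell_j\rho^{1/2}$. For $U_j$, let $\tau_j=h^{-2}$ or $\tau_j=1-\lambda c/(c-1)$, according to its type. Thus $\tau_j=0$ means that $U_j$ is removed exactly.

The limits involve the following objects. Let $W_a(v)=\prod_{s\le q}a_s^{-1}w(v_s/a_s)$ and $\Phi(v)=\int_{-\infty}^vw$. For $v\ge0$, let

$$b(v)=\frac1{\Phi(v)}\int_v^\infty t\,w(t)\,dt,\qquad b^\dagger(v)=\int_0^\infty w(v-t)\frac{b(t)}{\Phi(t)}\,dt .$$

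If $q>p$, let $\nu_1=\int dx$ and $\nu_2=\int g^2dz$. If $q=p$, let $\nu_i=\int\operatorname{tr}\{\mathcal S(x)^i\}dx$, where $\mathcal S(x)$ is the covariance matrix of the indicator vector of $Y$ given $X=x$. Let $\Pi_\tau(u,u')$ be the kernel of $U$, normalized so that $E\Pi_\tau(u,U)=1$, and let $\pi_\tau(u)=E\Pi_\tau(U,u)$. With $U'$ an independent copy of $U$, put

$$\beta_\vartheta=\sum_{s\notin\mathcal B}a_s^2\beta_s+\sum_j\ell_j\alpha_j,\qquad \varphi_{s,\vartheta}(v,u)=a_s\big[\pi_\tau(u)b^\dagger(v/a_s)-b(v/a_s)\big],$$

$$J_\vartheta(v,u,u')=(W_a*W_a)(v)\,E[\Pi_\tau(U,u)\Pi_\tau(U,u')]-W_a(v)[\Pi_\tau(u,u')+\Pi_\tau(u',u)].$$

The limiting risk and the limiting covariance of the criterion are

$$R_0(\vartheta)=\|b\|^2\sum_{s\in\mathcal B}\zeta_sa_s^3+E\|\beta_\vartheta(X,\cdot)\|^2+\nu_1\|W_a\|^2E\Pi_\tau(U,U')^2,\tag{2}$$

$$\begin{aligned}\Gamma(\vartheta,\vartheta')={}&2\nu_2E\!\int (J_\vartheta J_{\vartheta'})(v,U,U')\,dv+4\sum_{s\in\mathcal B}\omega_sE\!\int_0^\infty(\varphi_{s,\vartheta}\varphi_{s,\vartheta'})(v,U)\,dv\\&+4\operatorname{Cov}[\pi_\tau(U),\pi_{\tau'}(U)]\;E\operatorname{Cov}[\beta_\vartheta(Z),\beta_{\vartheta'}(Z)\mid X].\end{aligned}\tag{3}$$

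Appendix A shows that $R_0$ has a unique minimizer $\vartheta^0$, that $\tau^0=0$, and that $H=\nabla^2R_0(\vartheta^0)$ is positive definite. Let $G\sim N(0,\Sigma)$, where $\Sigma=\nabla_\vartheta\nabla_{\vartheta'}^\top\Gamma(\vartheta^0,\vartheta^0)$, and define

$$\xi=\arg\min\big\{\tfrac12x^\top Hx+G^\top x:\ x_\tau\ge0,\ \ x_{\ell_j}=0\text{ whenever }\ell^0_j=0\big\}.$$

The joint limit law needs one more condition. Like (A3), it is empty when $k=0$.

**(A4)** Either (i) for each $j$, $\ell_j^0>0$ or $\partial R_0(\vartheta^0)/\partial\ell_j>0$; or (ii) $\mathcal B=\{1,\dots,q\}$.

**THEOREM 1.** *Assume (A1) to (A3).*

*(i) We have $\vartheta_n\to\vartheta^0$ and*

$$\hat h_s/h_{n,s}-1=O_p(\epsilon),\qquad \hat\lambda_j-\lambda_{n,j}=O_p(n^{-1/2}),\qquad \hat\tau=O_p(\epsilon),$$

*for $s\le q$ and $j\le k$. Moreover $R_n(\hat\theta)-\inf_{\Theta_n}R_n=O_p(1/n)$.*

*(ii) If $d\geq1$, then $\hat\tau/\epsilon\to\xi_\tau$ in distribution, and $P(\hat\tau=0)\to P(G_\tau\ge0)\in(0,1/2]$. If the $U_j$ are mutually independent, then the $\xi_{\tau_j}$ are positive parts of independent, nondegenerate, centered normal variables, and the number of $U_j$ removed exactly is asymptotically Binomial$(d,1/2)$.*

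*(iii) If (A4) also holds, then, in distribution,*

$$\Big(\epsilon^{-1}\big(\hat h_s/h_{n,s}-1\big)_{s\le q},\ \sqrt n(\hat\lambda-\lambda_n),\ \hat\tau/\epsilon\Big)\to\xi,\qquad n\Big[R_n(\hat\theta)-\inf_{\Theta_n}R_n\Big]\to\tfrac12\xi^\top H\xi .$$

*The bandwidth block $\xi_a$ is a nonsingular centered normal vector, independent of $\xi_\tau$.*

When $\mathcal B$ is empty, $\epsilon=n^{-q/(2q+8)}$. Each coordinate with a boundary slope speeds up the convergence of every bandwidth.

### The Common Bandwidth Case

RLZ take $d=0$ and use one $h$ and one $\lambda$. Restrict $\Theta_n$ accordingly, and let $(\hat h,\hat\lambda)$ and $(h_n,\lambda_n)$ be the two minimizers. Put $\zeta=\sum_s\zeta_s$, $\omega=\sum_s\omega_s$, $W=W_{(1,\dots,1)}$, $J=W*W-2W$ and $b_1=b^\dagger-b$.

**THEOREM 2.** *Assume (A1), (A2), $d=0$ and $\zeta>0$. Then $n^{1/(q+3)}\hat h\to a_0$ in probability, $\hat\lambda-\lambda_n=o_p(n^{-1/2})$, and*

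$$n^{q/(2q+6)}(\hat h/h_n-1)\to N(0,\Omega)\quad\text{in distribution},$$

*where*

$$a_0^{q+3}=\frac{q\nu_1\|W\|^2}{3\zeta\|b\|^2},\qquad \Omega=\frac{2\nu_2a_0^{-q}\|qJ+v\cdot\nabla J\|^2+4\omega a_0^3\|b_1-vb_1'\|^2}{\big[q(q+3)\nu_1\|W\|^2a_0^{-q}\big]^2}>0 .$$

The second term in the numerator comes entirely from the boundary.

**THEOREM 3.** *Fix $(x,u,y)$ with $x$ interior, and evaluate $\hat g$ at $\hat\theta$. Let $\varsigma=g(z)$ if $q>p$, and $\varsigma=g(z)[1-g(z)]$ if $q=p$. Under (A1) to (A3),*

$$\sqrt{n\hat h_1\cdots\hat h_q}\,[\hat g(y|x,u)-g(y|x)]\to N\Big(\sqrt{a^0_1\cdots a_q^0}\,\beta_{\vartheta^0}(z),\ \|W\|^2\varsigma/m(x)\Big)$$

*in distribution. The limit has mean zero under (A4)(ii). The same convergence, with mean zero, holds in the setting of Theorem 2.*

In the last two cases the boundary forces cross-validation to undersmooth, so no bias correction is needed at interior points.

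## 3. EXAMPLES

The examples are analytical and use the Gaussian kernel.

The first simulation design of RLZ has $X$ uniform on $[-4,4]^2$ and $Y=1\{X_1+X_2+e>0\}$, with $e$ standard normal. After rescaling, Theorem 2 applies with $q=2$ and $\zeta>0$. Hence $\hat h$ has order $n^{-1/5}$ and relative error of order $n^{-1/5}$, whereas (1) asserts $\hat h\asymp n^{-1/6}$. Confining $h$ to a shrinking interval such as $[n^{(\delta-1)/2},n^{-\delta}]$, with $\delta$ small, changes nothing, since $\hat h$ lies there with probability tending to one. The discrepancy arises because RLZ apply the interior bias expansion up to the edge of the support.

Next let $X$ be uniform on $[0,1]$ and $Y=X+e$, and add three independent uniform irrelevant covariates. Here $\sigma=7/12$. The bandwidths of $X$ and $Y$ have orders $n^{-4/19}$ and $n^{-3/19}$, and both have relative error of exact order $n^{-7/38}$. All three irrelevant covariates are removed exactly with limiting probability $1/8$. One that is retained has a bandwidth of order $n^{7/76}$.

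## 4. CONCLUSION

Under the stated conditions, one quantity governs the accuracy of cross-validation: $\epsilon$, which has the order of the square root of the product of the relevant bandwidths. It gives both the relative error of those bandwidths and the weight left on irrelevant covariates, and its exponent is set by the slope of $g$ at the boundary. Nonsmooth kernels, curved supports and covariates that are only conditionally irrelevant are not covered.

## APPENDIX A

Write $g_i=g(\cdot|X_i)$, $P(t,t')=K(t,t')/EK(t,T)$ and $P_{li}=P(T_l,T_i)$. Let $e_i$ be the signed measure with $e_i(\phi)=\phi(Y_i)-\langle\phi,g_i\rangle$. Define

$$S_l=\frac1{n-1}\sum_{i\ne l}P_{li},\qquad F_l=\frac1{n-1}\sum_{i\ne l}P_{li}[L(\cdot,Y_i)-g_l].$$

Then $\hat g_{-l}(\cdot|T_l)-g_l=F_l/S_l$ when $S_l>0$. Fix a smooth, compactly supported $\chi$ with $\chi(S)=1/S$ on $[1/2,2]$, and put

$$\widetilde{CV}=\frac1n\sum_l\big[\chi(S_l)^2\|F_l\|^2-2\chi(S_l)e_l(F_l)\big],\qquad \tilde R=E\widetilde{CV}=E\chi(S_1)^2\|F_1\|^2 .$$

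If every $S_l$ lies in $[1/2,2]$, expanding the square shows that $CV-\widetilde{CV}=n^{-1}\sum_l[\|g_l\|^2-2g_l(Y_l)]$, which does not involve $\theta$. Finally, let

$$r(\theta)=\sum_{s\le q}\underline h_s^{\gamma_s}+\sum_{j\le k}\lambda_j^2+\frac1{nV},\qquad f_n=\frac{\tilde R}{\rho},\qquad \mathbb Z_n=\sqrt{n/\rho}\,(\widetilde{CV}-\tilde R),$$

so that $\widetilde{CV}/\rho=f_n+\epsilon\mathbb Z_n$. Always $r\ge\rho$, because $r<\rho$ would give $V<\rho^\sigma$ and hence $1/(nV)>\rho$.

**Proof of Theorem 1.**

*Step 1: the limiting risk.* Lemma 2 gives $R_0\ge c(\sum a_s^{\gamma_s}+|\ell|^2+1/\prod a_s)$. Also $E\Pi_\tau^2\ge1$, with equality only if $\Pi_\tau\equiv1$, that is, only if $\tau=0$.

At $\tau=0$, regard (2) as a function of $A_s=a_s^2$ and $\ell$. The first two terms are convex. The third, a positive multiple of $\prod A_s^{-1/2}$, has positive definite Hessian in $A$. A null vector of the full Hessian therefore has no $A$ component, and then no $\ell$ component by (A3). So the minimizer is unique. The gradient in $A$ vanishes there, so the Hessian in $(\log a,\ell)$ is also positive definite.

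At $\tau=0$ the derivative of $\Pi_\tau$ in $\tau_j$ is

$$\dot\Pi_j(u,u')=\kappa_j(u_j,u_j')-E\kappa_j(u_j,U_j),$$

where $\kappa_j(v,v')$ equals $(v-v')^2w_0'(0)/w_0(0)$ or $c\,1\{v=v'\}-1$. Since $E\Pi_\tau\equiv1$, the matrix $H$ has no cross terms between $\tau$ and $(\log a,\ell)$, and

$$H_{\tau\tau}=2\nu_1\|W_{a^0}\|^2E[\dot\Pi\dot\Pi^\top].$$

Varying one $u_j'$ at a time shows that the $\dot\Pi_j$ are linearly independent. Hence $H$ is positive definite.

*Step 2: the matrix $\Sigma$.* By (3), $\Sigma$ is a sum of Gram matrices of the derivatives of $J_\vartheta$, $\varphi_{s,\vartheta}$ and $(\pi_\tau-1)\beta_\vartheta$. At $\tau=0$:

- the $\ell$-derivatives vanish;
- the $a$-derivatives do not depend on $(U,U')$;
- the $\tau_j$-derivatives depend on $(U,U')$ only through $(U_j,U_j')$, and have mean zero.

So $G_\ell=0$, and $G_a$ is independent of $G_\tau$. If the $U_j$ are mutually independent, both $H_{\tau\tau}$ and $\Sigma_{\tau\tau}$ are diagonal.

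The term in $J_\vartheta$ alone makes $\Sigma_{aa}$ and $\Sigma_{\tau\tau}$ nonsingular. For the first, the Fourier transform of $\partial J_\vartheta/\partial\log a_s$ is $2(\widehat W_a-1)t_s\partial_s\widehat W_a$. It vanishes on every coordinate axis except the $s$th, where it is not identically zero. For the second, $\int\partial_{\tau_j}J_\vartheta\,dv$ equals $-2\kappa_j(u_j,u_j')$ plus a function of $u_j$ plus a function of $u_j'$. A mixed difference in $(u_j,u_j')$ isolates this term in any linear combination.

*Step 3: rates.* Let $\tilde\theta$ minimize $\tilde R$ over $\Theta_n$. By Lemma 2, $\hat\theta$ minimizes $\widetilde{CV}$ with probability tending to one, and $\theta_n$ minimizes $\tilde R$ to within $2n^{-2}$. By Lemmas 2 and 3, all three points lie in $\{r\le C\rho\}$ with probability tending to one.

On this set $h_s\le C\rho^{1/\gamma_s}$, $\lambda_j\le C\sqrt\rho$ and $V\ge c\rho^\sigma$. It is therefore contained in a fixed compact box in $\vartheta$, and that box lies in $\Theta_n$ for large $n$. On the box, $f_n\to R_0$ in $C^2$ and $\|\mathbb Z_n\|_{C^2}=O_p(1)$. Thus all three points converge to $\vartheta^0$, and $f_n$ is uniformly strongly convex near $\vartheta^0$. Consequently

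$$c|\hat\vartheta-\tilde\vartheta|^2\le f_n(\hat\vartheta)-f_n(\tilde\vartheta)\le\epsilon\|\mathbb Z_n\|_{C^1}|\hat\vartheta-\tilde\vartheta|,\qquad |\vartheta_n-\tilde\vartheta|^2\le C\epsilon^2/n .$$

At $\tau=0$, the $\tau_j$-derivative of $\chi(S_1)^2\|F_1\|^2$ is a linear combination of the $\dot\Pi_j(U_1,U_i)$, with coefficients depending only on $Z_1,\dots,Z_n$. Its mean is zero. So $\nabla_\tau f_n=0$ on $\{\tau=0\}$, and strong convexity gives $\tilde\tau=0$. Since $\epsilon\sqrt\rho=n^{-1/2}$ and $\rho\epsilon^2=1/n$, part (i) follows.

*Step 4: limit laws.* A one-sided difference quotient of $\mathbb Z_n$ at $\vartheta^0$ with increment $t$ is within $t\|\mathbb Z_n\|_{C^2}$ of the derivative. Apply Lemma 4 and then let $t\downarrow0$. As $\Gamma$ is smooth, $G_n=\nabla\mathbb Z_n(\vartheta^0)\to G$ in distribution. With $\xi_n=(\hat\vartheta-\tilde\vartheta)/\epsilon$,

$$\epsilon^{-1}\nabla(\widetilde{CV}/\rho)(\hat\vartheta)=\epsilon^{-1}\nabla f_n(\tilde\vartheta)+H\xi_n+G_n+o_p(1).\tag{A.1}$$

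The first term on the right vanishes in the $a$ and $\tau$ blocks.

In the $\tau$ block, the first-order conditions for $\hat\vartheta$ and (A.1) say that $\xi_{n,\tau}$ is the minimizer over $x\ge0$ of

$$\tfrac12x^\top H_{\tau\tau}x+(G_{n,\tau}+o_p(1))^\top x .$$

This minimizer is continuous in the linear coefficient, and is zero exactly when that coefficient is nonnegative. If $H_{\tau\tau}$ is diagonal, the same is true coordinate by coordinate. Step 2 now gives part (ii).

Under (A4)(i), each $\ell_j$ with a positive derivative of $R_0$ is zero at both $\tilde\vartheta$ and $\hat\vartheta$, with probability tending to one. The remaining $\ell_j$ are interior, so both gradients in (A.1) vanish in those coordinates.

Under (A4)(ii), $\ell^0=0$ and $H$ has no cross terms between $a$ and $\ell$. Optimality of $\tilde\vartheta$ and of $\hat\vartheta$, together with (A.1) and $G_\ell=0$, gives

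$$0\le\epsilon^{-1}\nabla_\ell f_n(\tilde\vartheta)^\top\xi_{n,\ell}\le-\xi_{n,\ell}^\top H_{\ell\ell}\,\xi_{n,\ell}+o_p(1).$$

Hence $\xi_{n,\ell}=o_p(1)$.

In both cases, solving (A.1) in the free coordinates yields $\xi_n\to\xi$. Also $\epsilon^{-1}\nabla f_n(\tilde\vartheta)^\top\xi_n=o_p(1)$, so Taylor's formula gives the limit of the excess risk. Finally, if $\mathcal F$ denotes the $a$-coordinates together with the $\ell_j$ having $\ell_j^0>0$, then $\xi_a=-(H_{\mathcal{FF}}^{-1})_{aa}G_a$. This is nonsingular normal and independent of $\xi_\tau$. ∎

**Proof of Theorem 2.**

On the restricted set, $r\asymp\underline h^3+\lambda^2+1/(n\underline h^q)$. Use the local coordinates obtained by enlarging $\mathcal B$ to $\{1,\dots,q\}$, with $\zeta_s=\omega_s=0$ for the added indices. Appendix B covers this scaling too. Then $\rho=n^{-3/(q+3)}$, $\epsilon=n^{-q/(2q+6)}$ and

$$R_0=\zeta\|b\|^2a^3+\ell^2E\Big\|\sum_j\alpha_j(X,\cdot)\Big\|^2+\nu_1\|W\|^2a^{-q}.$$

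If $k\geq1$, the coefficient of $\ell^2$ is positive, by the lower bound on $\tilde R$ in Lemma 2. The minimizer is $(a_0,0)$, and the second derivative in $\log a$ there is $q(q+3)\nu_1\|W\|^2a_0^{-q}$.

Steps 3 and 4 now apply as under (A4)(ii). The derivatives of $J_\vartheta$ and $\varphi_{s,\vartheta}$ in $\log a$ are

$$-a^{-q}(qJ+v\cdot\nabla J)(\cdot/a)\quad\text{and}\quad a\,(b_1-vb_1')(\cdot/a).$$

Substitution in (3) gives the numerator of $\Omega$, which is positive by Step 2. ∎

**Proof of Theorem 3.**

Write $\hat g-g=F/S$, where $F$ and $S$ are the full-sample averages at the fixed point. Then $ES=1$ and $EF=B(z)$, the bias defined in Appendix B. On a compact box in $\vartheta$, (B.1) shows that every derivative of $F$ and of $S$ has variance $O(\rho)$. By Sobolev's inequality, $S\to1$ uniformly in probability, and $\rho^{-1/2}(F-EF)$ is bounded in probability in $C^1$. We may therefore replace $\hat\vartheta$ by $\vartheta^0$ in the latter.

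Its summands are bounded by $C\sqrt\rho$, and a change of variables shows that its variance tends to $\|W_{a^0}\|^2\varsigma/m(x)$. Lindeberg's theorem applies. Taylor's formula at the interior point gives $B(z)/\sqrt\rho\to\beta_\vartheta(z)$ uniformly on the box. It remains to note that $n\rho\prod\hat h_s\to\prod a_s^0$ in probability, and that $\beta_{\vartheta^0}=0$ in the two cases singled out. ∎

## APPENDIX B

We differentiate with respect to $h^{-2}$ for each bandwidth and with respect to each $\lambda$. Assign to these variables the following *steps*: $1+h^{-2}$ for a bandwidth, $\sqrt r$ for a $\lambda$ belonging to $Z$, and $1$ for a $\lambda$ belonging to $U$. The symbols $D,D',D''$ denote partial derivatives of any order, including zero, multiplied by the corresponding product of steps. The steps are not differentiated.

Constants may depend on the order, and bounds are uniform over $nV\ge cn^\delta$. Statements in local coordinates hold also for the scaling used in Theorem 2. They use only that $r\asymp\rho$ and $V\asymp\epsilon^2$ on compact boxes, where derivatives in $\vartheta$ are bounded combinations of the $D$.

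Write $V=V_TV_Y$, separating covariates from responses, and put $\eta=r^{1/4}$. Let $\bar P$ and $\bar L$ be the products of $\underline h^{-1}(1+|v-v'|/\underline h)^{-2}$ over the continuous coordinates of $T$ and of $Y$. Since $c\le EK(t,T)\le C$, (A2) gives

$$|DP|\le C\bar P,\qquad|DL|\le C\bar L.\tag{B.1}$$

The same holds with any larger exponent in place of 2. There is an extra factor $\sqrt r$ when the arguments lie in different cells of $Z$. Note that $\bar P\le1/V_T$, $\bar L\le1/V_Y$, and both have bounded integrals.

We also write $L$ for the integral operator with kernel $L$. A bandwidth derivative of a response kernel is even and integrates to zero, so Taylor's formula gives the first bound below. The second follows from it and (B.1), since $g(\cdot|x)$ is Lipschitz in $x$ and $\underline h_s\le\eta$:

$$\|D(L-I)g(\cdot|x)\|\le C\sqrt r,\qquad\|D[P_{li}(Lg_i-g_l)]\|\le C\eta\bar P_{li}.\tag{B.2}$$

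For a given $\theta$, let $\mathcal E$ be the event that

$$\max_l\frac1n\sum_{i\ne l}\bar P_{li}\le C\qquad\text{and}\qquad\max_l|S_l-1|\le n^{-\delta/4}.$$

Bernstein's inequality gives $P(\mathcal E^c)\le Cn\exp(-cn^{\delta/2})$. All statistics below are bounded by powers of $n$, so $\mathcal E^c$ contributes $O(n^{-3})$ to each moment considered.

By independence, $P=P_X\Pi_\tau$, where $P_X(x,x')=K(x,x')/M(x)$ and $M(x)=EK(x,X)$ use only the kernels of $X$. Hence $E(F_l|T_l)=B(X_l,\cdot)$, where $B=P_XLg-g$ and $P_X$ acts by integration against $m$. Write $\|B\|_m^2=E\|B(X,\cdot)\|^2$.

**LEMMA 1.** *(i) $\|DB\|_m^2\le Cr$.*

*(ii) As the parameters $(h,\lambda)$ of $Z$ tend to zero, in the norm $\|\cdot\|_m$,*

$$B=\sum_{s\in\mathcal B}\Lambda_s+\sum_{s\le q}h_s^2\beta_s+\sum_j\lambda_j\alpha_j+o(|h|^2+|\lambda|),$$

*where $\Lambda_s=h_s\,\partial_sg\,[b(x_s/h_s)-b((1-x_s)/h_s)]$.*

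*(iii) $\|B\|_m^2\ge c(\sum_s\underline h_s^{\gamma_s}+\sum_j\lambda_j^2)$.*

**Proof:** (i) Write $B=L(P_Xg-g)+(L-I)g$. By (B.2), it suffices to bound $D(P_Xg-g)$, and hence to bound

$$\int DK(x,x')[g(\cdot|x')-g(\cdot|x)]m(x')\,dx',$$

with the factors $\underline h^{-1}$, which cancel in $P_X$, held fixed. Other cells contribute $O(\sqrt r)$. Within the cell of $x$,

$$[g(\cdot|x')-g(\cdot|x)]m(x')=m(x)\sum_s\partial_sg(\cdot|x)(x_s'-x_s)+O(|x'-x|^2),$$

and the remainder contributes $O(\sqrt r)$.

Let $x_s^\circ=\min(x_s,1-x_s)$. As $DK$ is even in each coordinate, the $s$th linear term cancels on $|x_s'-x_s|\le x_s^\circ$. What remains has norm at most

$$C\|\partial_sg(\cdot|x)\|\,\underline h_s(1+x_s^\circ/\underline h_s)^{-2}.$$

Its squared integral is $O(\underline h_s^3)$. If $s\notin\mathcal B$, then $\|\partial_sg(\cdot|x)\|\le Cx_s^\circ$, so the term is $O(\underline h_s^2)$ uniformly in $x$.

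(ii) Under the normalized kernel restricted to $[0,1]$, the mean of $x_s'-x_s$ is $h_s[b(x_s/h_s)-b((1-x_s)/h_s)]+O(h_s^3)$. Also $\|(L-I)\partial_sg(\cdot|x)\|\le C(|h|+|\lambda|)$. The expansion in (i) therefore shows that $B-\sum\Lambda_s$ is $O(|h|^2+|\lambda|)$ in $L^2(dy)$, uniformly in $x$. At each interior $x$, the $\Lambda_s$ are $o(|h|^2)$, and second-order Taylor expansion gives the stated terms. Dominated convergence proves (ii).

(iii) The kernel $\mathcal K(z,z')=K(x,x')L(y,y')m(x)m(x')$ is symmetric, and

$$\int\mathcal K(z,z')[g(z')-g(z)]\,dz'=m(x)M(x)B(z).$$

Multiply by $-g(z)$, integrate and symmetrize to obtain

$$\frac12\iint\mathcal K(z,z')[g(z)-g(z')]^2dz\,dz'=-\int mMBg\,dz\le C\|B\|_m .$$

Each continuous kernel is at least $c/\underline h$ on $|v-v'|\le c\underline h$. For a continuous coordinate $s$, (A1)(iv) provides a small interior box on which $|\partial_sg|\ge c$. Restricting to this box and integrating over $z_s'$ first bounds the left side below by $c\underline h_s^2$. For a categorical coordinate $j$, there is a small box on which the values of $g$ in two cells differing only in that coordinate stay $c$ apart. This gives the lower bound $c\lambda_j$. Hence

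$$\|B\|_m\ge c\Big(\sum_s\underline h_s^2+\sum_j\lambda_j\Big).\tag{B.3}$$

This proves (iii) unless all these parameters are small. When they are small, a change of variables gives $\|\Lambda_s\|_m^2\sim\|b\|^2\zeta_sh_s^3$, and the inner product of $\Lambda_s$ and $\Lambda_{s'}$ is $O(h_s^2h_{s'}^2)$ for $s\neq s'$. So (ii) gives

$$\|B\|_m\ge c\Big(\sum_{s\in\mathcal B}h_s^3\Big)^{1/2}-C(|h|^2+|\lambda|).$$

Adding a large multiple of (B.3) completes the proof. ∎

**LEMMA 2.** *With probability tending to one, $S_l\in[1/2,2]$ for all $l$ and all $\theta\in\Theta_n$. Uniformly on $\Theta_n$, $R_n-\tilde R=O(n^{-3})$ and $cr\le\tilde R\le Cr$. On compact boxes in $\vartheta$, $f_n\to R_0$ in $C^2$.*

**Proof:** The ranges of the variables $h^{-2}$ and $\lambda$, and the Lipschitz constants of $S_l$ in them, are bounded by powers of $n$. Applying the bound on $P(\mathcal E^c)$ over a net of polynomial size proves the first claim. The same bound gives $R_n-\tilde R=O(n^{-3})$ and $\tilde R=(1+o(1))E\|F_1\|^2+O(n^{-3})$.

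Given $T_1$, $F_1$ is an i.i.d. average, so

$$E\|F_1\|^2=\frac{n-2}{n-1}\|B\|_m^2+\frac1{n-1}E\big[P_{12}^2\|L(\cdot,Y_2)-g_1\|^2\big].\tag{B.4}$$

The same argument with (B.1) and Lemma 1(i) gives $E\|DF_1\|^2\le Cr$. Every $DS_1$ is bounded on $\mathcal E$, so $|D\tilde R|\le Cr$.

For the lower bound, Lemma 1(iii) suffices unless the parameters of $Z$ are small. When they are, $E(P_{12}^2|T_2)\ge c/V_T$ and $E\|Le_2\|^2\ge c/V_Y$, so the last term of (B.4) is at least $c/(nV)$. If $q=p$, the second inequality uses $E\operatorname{tr}\mathcal S(X)>0$. This holds because $g$ is continuous and nonconstant in a continuous covariate, and so takes values in $(0,1)$.

Now fix $\vartheta$. The functions $\Lambda_s/\sqrt\rho$ are bounded in norm, asymptotically orthogonal to one another, and tend weakly to zero. By Lemma 1(ii), $\|B\|_m^2/\rho$ tends to the first two terms of (2). A change of variables shows that the last term of (B.4), divided by $\rho$, tends to the third. The third derivatives of $f_n$ are bounded, so the Arzelà–Ascoli theorem upgrades this to convergence in $C^2$. ∎

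**LEMMA 3.** *We have $\operatorname{Var}(D\widetilde{CV})\le Cr/n$. Consequently $\sup_{\Theta_n}|\widetilde{CV}-\tilde R|/r\to0$ in probability, and $\|\mathbb Z_n\|_{C^2}=O_p(1)$ on compact boxes in $\vartheta$.*

**Proof:** By Leibniz's rule, $D\widetilde{CV}$ is a finite linear combination of statistics

$$\mathcal T_1=\frac1n\sum_l\psi_l\langle D'F_l,D''F_l\rangle,\qquad\mathcal T_2=\frac1n\sum_l\psi_l\,e_l(D'F_l).$$

Here $\psi_l$ is a fixed smooth function of finitely many $DS_l$, and is bounded on $\mathcal E$.

Let $\mathbf T=(T_1,\dots,T_n)$ and $\bar F_l=E(F_l|\mathbf T)$. From (B.2) and Lemma 1,

$$E\|D\bar F_l-DB(X_l,\cdot)\|^2\le C\eta^2r,\qquad E\|D\bar F_l\|^2\le Cr,\qquad\|D\bar F_l\|\le C\eta\ \text{ on }\mathcal E.\tag{B.5}$$

The difference $DF_l-D\bar F_l$ is a finite sum of terms $\sum_i\mathsf A_{li}L'e_i$, where $L'$ is some $D'L$, $\mathsf A_{ll}=0$ and $|\mathsf A_{li}|\le C\bar P_{li}/n$. On $\mathcal E$, the absolute row and column sums of $\mathsf A$ are bounded. Hence its operator norm is bounded, and each row and column has squared norm at most $C/(nV_T)$.

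*Conditional variance.* Given $\mathbf T$, the $e_i$ are independent and centered. Since $g$ is bounded, $E[e_i(\phi)^2|\mathbf T]\le C\|\phi\|^2$. For $i\ne j$, both $e_i(L'e_j)$ and $\langle L'e_i,L''e_j\rangle$ have conditional second moment at most $C/V_Y$. Also $\|L'e_i\|^2\le C/V_Y$.

Let $\Psi=\operatorname{diag}(\psi_l)$, and suppose $|\psi_l|\le\bar\psi$ on $\mathcal E$. Each $\mathcal T-E(\mathcal T|\mathbf T)$ is a finite sum of terms of three kinds, with the following conditional variances on $\mathcal E$.

1. Linear terms, $n^{-1}\sum_ie_i(L'\sum_l\psi_l\mathsf A_{li}D\bar F_l)$ or $n^{-1}\sum_l\psi_le_l(D\bar F_l)$. The variance is at most $C\bar\psi^2n^{-2}\sum_l\|D\bar F_l\|^2$.
2. Off-diagonal quadratic forms, with coefficient matrix $n^{-1}\mathsf A^\top\Psi\mathsf A'$ or $n^{-1}\Psi\mathsf A$. The squared Frobenius norm is at most $C\bar\psi^2/(n^2V_T)$, so the variance is at most $C\bar\psi^2/(n^2V)$.
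3. Centered diagonal terms. These are averages of $n$ independent variables bounded by $C\bar\psi/(nV)$, so the variance is at most $C\bar\psi^2r^2/n$.

Therefore

$$E\operatorname{Var}(\mathcal T|\mathbf T)\le C\bar\psi^2r/n+O(n^{-3}).\tag{B.6}$$

*Conditional mean.* We have $E(\mathcal T_2|\mathbf T)=0$ and $E(\mathcal T_1|\mathbf T)=n^{-1}\sum_l\psi_lQ_l$. Here $Q_l$ is $\langle D'\bar F_l,D''\bar F_l\rangle$ plus finitely many terms $\sum_i\mathsf A_{li}\mathsf A_{li}'v(X_i)$ with $|v|\le C/V_Y$. Put

$$\mu_l=\|D'\bar F_l\|+\|D''\bar F_l\|+\sqrt r .$$

On $\mathcal E$, (B.5) gives $|Q_l|\le C\mu_l^2\le C\eta\mu_l$.

Replace $T_i$ by an independent copy, mark the resulting quantities by a star, and work on $\mathcal E\cap\mathcal E^*$. For $l\ne i$ let $\Delta_l=(\bar P_{li}+\bar P_{li}^*)/n$, which is at most $2r$. Then $|\psi_l-\psi_l^*|\le C\Delta_l$, and (B.2) gives $\|D\bar F_l-D\bar F_l^*\|\le C\eta\Delta_l$. In particular $\mu_l\asymp\mu_l^*$, and

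$$|\psi_lQ_l-\psi_l^*Q_l^*|\le C\eta\Delta_l\min(\mu_l,\mu_l^*).$$

The conditional mean thus changes by at most $C\eta(\Xi_i+\Xi_i^*)/n$, where $\Xi_i=\mu_i+n^{-1}\sum_{l\ne i}\bar P_{li}\mu_l$. On $\mathcal E$, $\sum_i\Xi_i^2\le C\sum_l\mu_l^2$, and the latter has mean $O(nr)$.

The Efron–Stein inequality (Steele (1986)) bounds the variance of a function of independent variables by half the sum of the mean squared changes under such replacements. Hence

$$\operatorname{Var}E(\mathcal T|\mathbf T)\le C\eta^2r/n.\tag{B.7}$$

With (B.6), this proves the variance bound.

*Uniformity.* Consider a box in the variables $(h^{-2},\lambda)$ whose sides are at most a constant times the steps, and on which $r$, $V$ and the steps vary by bounded factors. Rescale it to the unit cube. Sobolev's inequality bounds a supremum by the $L^2$ norms of finitely many derivatives, so

$$E\sup|D(\widetilde{CV}-\tilde R)|^2\le Cr/n .$$

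Compact boxes in $\vartheta$ are of this kind, which gives the claim on $\mathbb Z_n$.

To cover $\Theta_n$, split each $h^{-2}$ dyadically above $1$, and each $\lambda_j$ of $Z$ dyadically above $n^{-1/2}$. This gives $O((\log n)^C)$ such boxes. On each, $E\sup|\widetilde{CV}-\tilde R|^2/r^2\le C/(nr)\le C\epsilon^2$. Summing over the boxes completes the proof. ∎

**LEMMA 4.** *The finite-dimensional distributions of $\mathbb Z_n$ converge to those of a centered Gaussian process with covariance $\Gamma$.*

**Proof:** *Reduction.* Fix $\vartheta$ and discard terms that are $o_p(\sqrt{\rho/n})$. By (B.7), we may center $\widetilde{CV}$ at its mean given $\mathbf T$. By (B.6) with $\bar\psi=Cn^{-\delta/4}$, we may then replace $\chi(S_l)$ by $1$. The diagonal term is $O_p(\rho/\sqrt n)$. With $\mathsf A_{li}=P_{li}/(n-1)$ for $l\neq i$, what remains is

$$\frac2n\sum_ie_i\Big(L\sum_l\mathsf A_{li}\bar F_l-\bar F_i\Big)+\frac1n\sum_{i\ne j}\Big[(\mathsf A^\top\mathsf A)_{ij}\langle Le_i,Le_j\rangle-(\mathsf A_{ij}+\mathsf A_{ji})e_i(Le_j)\Big].$$

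By (B.5), we may replace $\bar F_l$ by $B(X_l,\cdot)$. Next replace $\sum_l\mathsf A_{li}B(X_l,\cdot)$ by its mean given $T_i$, and $(\mathsf A^\top\mathsf A)_{ij}$ by its mean given $(T_i,T_j)$. The mean squared errors of these two replacements are $O(\rho/(nV_T))$ and $O(n^{-3}V_T^{-2})$. Each therefore changes the display by $O(\rho^2/n)$ in mean square. We arrive at

$$\mathbb Z_n=2\epsilon\sum_ie_i\big(\phi(T_i,\cdot)\big)+\frac{2\epsilon}n\sum_{i<j}\mathcal H(O_i,O_j)+o_p(1).\tag{B.8}$$

Here $\phi(t,\cdot)=L\,E[P(T,t)B(X,\cdot)]-B(x,\cdot)$, and $\mathcal H(O_i,O_j)$ is the integral against $e_i\otimes e_j$ of

$$\mathcal J=E[P(T,t)P(T,t')]\,L^2(y,y')-[P(t,t')+P(t',t)]\,L(y,y')$$

at $(t,t')=(T_i,T_j)$, where $L^2$ is the kernel of the squared operator. The two sums in (B.8) are uncorrelated.

*Covariance of the quadratic part.* For two values of $\vartheta$, this covariance is asymptotic to $2\epsilon^2E\mathcal H\mathcal H'$. We have $|\mathcal J|\le C\bar P\bar L$. Substitute $z_s'=z_s+\rho^{1/\gamma_s}v_s$. For interior $x$, $\epsilon^2\mathcal J$ tends to $J_\vartheta(v,u,u')/m(x)$ within a cell of $Z$, and to zero between cells.

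If $q>p$, the centering terms in $e_i\otimes e_j$ are $O(\bar P)$. Their second moment is $O(1/V_T)=o(\epsilon^{-2})$, so they are negligible. If $q=p$, then $L\to I$, and $E[\langle e_1,e_2\rangle^2|X_1=X_2=x]=\operatorname{tr}\{\mathcal S(x)^2\}$. In both cases dominated convergence yields the first term of (3).

*Covariance of the linear part.* This equals $4\rho^{-1}E\operatorname{Cov}[\phi(T,Y),\phi'(T,Y)|T]$, a bounded bilinear form in $(\phi,\phi')/\sqrt\rho$. We have $\phi=\pi_\tau(u)LP_X^\dagger B-B$, where $P_X^\dagger$ is the adjoint of $P_X$.

The operators $LP_X^\dagger$ are uniformly bounded on $L^2$. They tend to the identity on continuous, compactly supported functions, and hence strongly. Near the face $x_s=0$ and away from the other faces, $M(x)\sim m(x)\Phi(x_s/h_s)$. A change of variables, with domination from (B.1) and the rapid decay of $b$, therefore shows that $LP_X^\dagger\Lambda_s$ equals $\Lambda_s$ with $b^\dagger$ in place of $b$, up to $o(\sqrt\rho)$ in $L^2$. By Lemma 1(ii),

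$$\frac\phi{\sqrt\rho}=(\pi_\tau-1)\beta_\vartheta+\rho^{-1/6}\sum_{s\in\mathcal B}\partial_sg\Big[\varphi_{s,\vartheta}\Big(\frac{x_s}{\rho^{1/3}},u\Big)-\varphi_{s,\vartheta}\Big(\frac{1-x_s}{\rho^{1/3}},u\Big)\Big]+o(1)$$

in $L^2$. The boundary terms concentrate on different faces, so they are asymptotically orthogonal to each other and to the first term. This gives the remaining terms of (3).

*Normality.* By (B.8), any fixed linear combination of values of $\mathbb Z_n$ is, up to $o_p(1)$, a sum of martingale differences

$$\Upsilon_j=u_n(O_j)+\sum_{i<j}\mathcal H_n(O_i,O_j).$$

Since $\phi$ is bounded, $\|\phi\|^2=O(\rho)$ and $|\mathcal J|\le C\bar P\bar L$,

$$|u_n|\le C\epsilon,\qquad Eu_n^2\le\frac Cn,\qquad|\mathcal H_n|\le\frac C{n\epsilon},\qquad\sup_oE|\mathcal H_n(o,O)|\le\frac{C\epsilon}n .$$

So the integral operator $\mathsf H$ with kernel $\mathcal H_n$ has norm at most $C\epsilon/n$. Also $E\mathcal H_n^2\le C/n^2$ and $E\mathcal H_n^4\le C\rho/n^3$. It follows that

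$$\sum_jE\Upsilon_j^4\le C(nEu_n^4+n^3E\mathcal H_n^4)=O(\epsilon^2+\rho).$$

With $\mathcal G(o,o')=E[\mathcal H_n(o,O)\mathcal H_n(o',O)]$, the sum of the conditional variances is

$$nEu_n^2+\sum_i(n-i)\big[2\mathsf Hu_n(O_i)+\mathcal G(O_i,O_i)\big]+2\sum_{i<j}(n-j)\mathcal G(O_i,O_j).$$

The kernel $\mathcal G$ is degenerate, and $E\mathcal G(O_1,O_2)^2\le\|\mathsf H\|^2E\mathcal H_n^2$. The variance of the display is therefore at most

$$C\big(n^3\|\mathsf H\|^2Eu_n^2+n^3E\mathcal H_n^4+n^4\|\mathsf H\|^2E\mathcal H_n^2\big)=O(\epsilon^2+\rho).$$

Its mean converges to the variance computed above. A martingale array is asymptotically normal when the sum of its fourth moments tends to zero and the sum of its conditional variances converges in probability to a constant (Hall and Heyde (1980), Corollary 3.1). The Cramér–Wold device finishes the proof. ∎
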